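# Interacting Quantum Fields from Critical Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that deep neural networks with independent Gaussian weights generate interacting, local quantum field theories at initialization. In a locally connected network tuned to a stable critical point, the local variance of the preactivations converges, with all its correlators, to a Euclidean $P(\phi)_2$ field. Depth becomes the time of stochastic quantization, and finite-width fluctuations supply the noise. Every $P(\phi)_2$ theory on the square torus arises in this way. For $\phi^4_2$, the GELU activation and a $3\times3$ filter suffice, and only the weight and bias variances are tuned. With a filter concentrated near its center, GELU networks of polynomial size also generate $\phi^4$ theory in three dimensions.

---

*Introduction*— Deep neural networks do much of the work in modern machine learning, and each of them begins as a random function. Its weights and biases are drawn independently, often from Gaussian distributions, and the statistics of the resulting neurons largely decide whether it can be trained.

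At infinite width these statistics are Gaussian [1]. At large finite width they form a weakly coupled effective field theory (EFT) in which depth acts as renormalization group time [2–4]. Banta, Cai, Craig and Zhang [5] organized this EFT in Feynman diagrams and found that one susceptibility controls the flow of every connected correlator, so that all of them become critical together. They suggested that the EFTs of other architectures might lead to networks that simulate field theories.

Such simulation is the aim of neural network field theory [6, 7], and its main difficulty is the interaction. The non-Gaussianity produced by finite width generally lacks the sign and locality of a scalar self-coupling [8], and in simulations it is an error to be extrapolated away [9]. The established remedy multiplies the parameter density by $e^{-S_{\rm int}}$ [10], which gives up independence and leaves a Gibbs measure to be sampled. Frank [11] has constructed finite-volume $\phi^4_2$ rigorously from Fourier-feature networks with a purpose-built parameter density, and lattice $\phi^4$ is studied in Ref. [12]. One can also train the ensemble [13] or appeal to an abstract representation theorem [14]. To our knowledge, no interacting continuum field theory has been obtained from a standard network with its standard initialization.

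In this letter we obtain such theories from criticality. The filter of a locally connected network produces a Laplacian, the activation function produces a potential, and finite width produces white noise. Together they form the equation of stochastic quantization [15]. The results are nonperturbative in the coupling, and complete proofs are given in the Supplemental Material.

The closest work on networks derives finite-dimensional diffusions for fully connected architectures [16] and finds directed-percolation scaling numerically in convolutional ones [17]. The closest mathematical work derives $\phi^4_2$ and $\phi^6_2$ from spin systems with Kac interactions [18–20]. We follow the latter in using the decomposition of Da Prato and Debussche [21]. Unlike those spin systems, the network has no known Gibbs measure and no symmetry that reverses the field.

*Locally connected networks*— Let $\Lambda$ be a finite set of sites, or pixels, with $n$ neurons per site in each layer. Let $P$ be a symmetric stochastic matrix on $\Lambda$. The preactivations obey

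$$\phi_i^{(\ell+1)}(x)=b_i^{(\ell+1)}(x)+\sum_{y\in\Lambda}\sum_{j=1}^n W_{ij}^{(\ell+1)}(x,y)\,\sigma\big(\phi_j^{(\ell)}(y)\big).\tag{1}$$

All biases and weights are independent centered Gaussians, with variances $C_b$ and $C_WP(x,y)/n$. The first layer acts in the same way on an input image, whose entries are arbitrary but bounded by a fixed constant. This is a convolutional network without weight sharing [22]. With one site it is the multilayer perceptron of Ref. [5].

Given the earlier layers, the $\phi_i^{(\ell)}(x)$ are independent centered Gaussians with variance $G_\ell(x)$, where

$$G_{\ell+1}(x)=\sum_yP(x,y)\,\frac1n\sum_{j=1}^n\rho\big(\phi_j^{(\ell)}(y)\big),\qquad \rho=C_b+C_W\sigma^2.\tag{2}$$

Thus $G_\ell$ is a Markov chain. Its cumulants are the connected neuron correlators $V_{2k}$ of Ref. [5]:

$$\big\langle\phi_1(x_1)\phi_1(x_1)\cdots\phi_k(x_k)\phi_k(x_k)\big\rangle_{\rm c}=\big\langle G(x_1)\cdots G(x_k)\big\rangle_{\rm c}\equiv n^{1-k}\,V_{2k}(x_1,\dots,x_k).\tag{3}$$

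*Criticality and stability*— Write $\langle\cdot\rangle_K$ for the average over a centered Gaussian of variance $K$. At infinite width, Eq. (2) becomes $G_{\ell+1}=Pf(G_\ell)$ with $f(K)=\langle\rho\rangle_K$. For a single input, the criticality condition of Ref. [5] says that the susceptibility $f'$ equals one at a fixed point.

Let $\rho_*$ be continuous with $0\le\rho_*(z)\le C(1+z^2)$, and put $f_*(K)=\langle\rho_*\rangle_K$. We call $\rho_*$ a *stable critical point* if there is a fixed point $K_*=f_*(K_*)>0$ with

$$f_*'(K_*)=1,\qquad |f_*(K)-K_*|<|K-K_*|\ \ (K\ge0,\ K\ne K_*),\qquad \limsup_{K\to\infty}\frac{f_*(K)}K<1.\tag{4}$$

Since $f_*$ is analytic for $K>0$, these conditions force

$$f_*(K)=K-\beta(K-K_*)^q+O(|K-K_*|^{q+1}),\qquad\beta>0,\quad q\ge3\text{ odd}.\tag{5}$$

We call $q$ the order, and set $s_*^2=\langle\rho_*^2\rangle_{K_*}-K_*^2>0$.

To move near the critical point we take $\rho=\rho_*+\sum_{k=0}^{q-2}\theta_k\rho_k$, where the $\rho_k$ are continuous and grow at most quadratically. A stable critical point is *tunable* if $\rho\ge0$ for all small $\theta$ and the matrix $(\partial_K^j\langle\rho_k\rangle_{K_*})_{0\le j,k\le q-2}$ is invertible. If $q=3$ and the critical bias variance is positive, this holds with $\rho_0=1$ and $\rho_1=\sigma^2$. The parameters being tuned are then just $C_b$ and $C_W$.

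An example is GELU, $\sigma(z)=z\,\mathsf N(z)$, where $\mathsf N$ is the standard normal distribution function. For $g(K)=\langle\sigma^2\rangle_K$ one finds

$$g''(K)=\frac{6+18K+11K^2-5K^3}{2\pi(1+K)^3(1+2K)^{5/2}}.\tag{6}$$

The positive root $K_*\approx3.373$ gives a tunable critical point of order three, at $(C_b^*,C_W^*)\approx(0.1730,\,1.9830)$. This lies very close to the half-stable critical initialization $(0.1729,\,1.9831)$ found for GELU in Ref. [3].

*Field theory from neuron statistics*— Take $\Lambda$ to be the $N\times N$ grid in the unit torus $\mathbb T^2$, and let $(Pw)(x)=\sum_ep(e)\,w(x+e/N)$. The filter $p$ is a fixed, finitely supported, even probability on $\mathbb Z^2$. We assume that $p(0)>0$, that its support generates $\mathbb Z^2$, and that its covariance is $2D$ times the identity. The uniform $3\times3$ filter has $D=1/3$. Define

$$\tau=\frac D{N^2},\qquad\delta=\frac{s_*}{\sqrt{2Dn}},\qquad\lambda_N=\frac{\beta\,\delta^{q-1}}\tau,\qquad u_\ell=\frac{G_\ell-K_*}\delta .\tag{7}$$

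Then Eq. (2) reads exactly

$$u_{\ell+1}=P\big[u_\ell-\tau F(u_\ell)+\sqrt{2D}\,\xi_\ell\big],\qquad F(u)=\frac{K_*+\delta u-f(K_*+\delta u)}{\tau\delta},\tag{8}$$

where $s_*n^{-1/2}\xi_\ell(y)$ is the fluctuation of the average over $j$ in Eq. (2). Since $P\approx1+\tau\Delta$, this resembles a Langevin step of duration $\tau$.

Let $U$ be a polynomial with $U'(u)=\lambda u^q+\sum_{k\le q-2}a_ku^k$ and $\lambda>0$. The corresponding $P(\phi)_2$ theory is

$$d\mu_U\propto\exp\Big(-\int_{\mathbb T^2}{:}U(\Phi){:}\Big)\,d\mu_0,\tag{9}$$

where $\mu_0$ is the free field with covariance $(1-\Delta)^{-1}$, which also fixes the Wick ordering. This measure is non-Gaussian, local and reflection positive [23]. Every interacting $P(\phi)_2$ theory on a square torus has this form after rescaling lengths and shifting the field by a constant. Its stochastic quantization equation, with space-time white noise $\eta$, is

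$$\partial_t\Phi=(\Delta-1)\Phi-{:}U'(\Phi){:}+\sqrt2\,\eta.\tag{10}$$

The counterterms involve one number,

$$c_N=2D\sum_{k\ge1}(1-\tau)^{2k-2}P^{2k}(0,0)=\frac{\log N}{2\pi}+O(1).\tag{11}$$

Let $H_k$ be the monic Hermite polynomials of variance $c_N$. We choose $\theta$ so that, as $u\to0$,

$$F(u)=u+\Pi_N(u)+O(u^{q-1}),\qquad\Pi_N=\lambda_NH_q+\sum_{k\le q-2}a_kH_k .\tag{12}$$

This is an invertible linear system for $\theta$. For a test function $\psi$, write $u(\psi)=N^{-2}\sum_xu(x)\psi(x)$.

**Theorem 1.** *Fix a tunable critical point of order $q$, a filter $p$ and a polynomial $U$ as above. Let $N,n,L\to\infty$ with $\lambda_N\to\lambda$ and $L/N^2\to\infty$, and tune the network by Eq. (12). Then for all $t_1,\dots,t_k\ge0$ and smooth $\psi_1,\dots,\psi_k$,*

$$\big(u_{L+\lfloor t_i/\tau\rfloor}(\psi_i)\big)_{i\le k}\ \longrightarrow\ \big(\Phi_{t_i}(\psi_i)\big)_{i\le k}$$

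*in law and in all moments, where $\Phi$ is the stationary solution of Eq. (10). In particular, $u_L$ converges to the field with law $\mu_U$, whatever the input.*

*Tunable critical points exist for every odd $q\ge3$, and GELU has one with $q=3$.*

For $q=3$ the width is proportional to the number of pixels, and stochastic time is proportional to the depth-to-width ratio. The tuning is explicit:

$$C_W=C_W^*\big[1+\tau(3\lambda_Nc_N-1-a_1)\big],\qquad C_b=K_*-C_W\,g(K_*)-a_0\tau\delta.\tag{13}$$

Mass renormalization therefore appears as a relative shift of $C_W$ by $\frac{3\beta s_*^2}{8\pi D}\frac{\log n}n$. The renormalized mass is selected within a window of width $1/n$ around the shifted value.

By Eq. (3), the theorem determines the hierarchy of neuron correlators. For every $k\ge2$, after smearing with test functions,

$$n^{1-k/2}\,V_{2k}(x_1,\dots,x_k)\ \longrightarrow\ \Big(\frac{s_*^2}{2D}\Big)^{k/2}\big\langle\Phi(x_1)\cdots\Phi(x_k)\big\rangle_{\rm c}.\tag{14}$$

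The right-hand side contains the full connected Schwinger function of the interacting theory.

The field can also be read off by average pooling over neurons. Let $O$ be any polynomially bounded function, and put $o(K)=\langle O\rangle_K$. Then $\delta^{-1}\big[\frac1n\sum_jO(\phi_j^{(L)})-o(K_*)\big]$ converges in the same sense to $o'(K_*)\Phi$. For GELU one can take $O=\sigma$, since $o(K)=K/\sqrt{2\pi(1+K)}$ has positive derivative.

There is no conflict with the obstruction to reflection positivity for continuum ensembles of finite variance [24]. Each finite network lives on a lattice, and the limiting field is a distribution.

*Other lattices and three dimensions*— If the filter may depend on the width, the same mechanism works on any graph. For symmetric couplings $J_{xy}\ge0$ and $a\in\mathbb R$, let $d\nu\propto e^{-S}du$ with

$$S(u)=\frac14\sum_{x,y}J_{xy}(u_x-u_y)^2+\sum_x\Big(\frac{u_x^4}4+\frac{a\,u_x^2}2\Big).\tag{15}$$

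Let $\mathcal N\ge2$ bound $|\Lambda|$, $|a|$ and $\max_x\sum_yJ_{xy}$. Take it large enough that the log-Sobolev inequality $\mathrm{Ent}_\nu(h^2)\le2\mathcal N\int|\nabla h|^2d\nu$ also holds. Write $(\Delta_Ju)_x=\sum_yJ_{xy}(u_y-u_x)$, and replace Eqs. (7) and (13) by

$$\delta^4=\frac{s_*^2}{2\beta n},\quad\tau=\beta\delta^2,\quad P=1+\tau\Delta_J,\quad C_W=C_W^*(1-a\tau),\quad C_b=K_*-C_W\,g(K_*).\tag{16}$$

**Theorem 2.** *Take GELU, or any activation with a stable critical point of order three and $C_b^*>0$. There is an absolute constant $b$, and a constant $n_0$ depending only on the critical point and the input bound, with the following property. If $L\ge n\ge\max(n_0,\mathcal N^b)$, then $u_L=(G_L-K_*)/\delta$ can be coupled to a sample $X$ of $\nu$ so that*

$$\mathbb P\Big(\max_x|u_L(x)-X_x|>n^{-1/20}\Big)\le n^{-1/20}.$$

Apply this to renormalized $\phi^4_3$ on the unit torus, with lattice spacing $1/N$, any coupling $\lambda>0$ and any mass. The substitution $u=(\lambda/N^3)^{1/4}\varphi$ brings its action to the form (15). In continuum units, its log-Sobolev constant is bounded below uniformly in $N$, by Theorem 1.1 of Ref. [25] and the finite-volume susceptibility bound recalled there. We may therefore take $\mathcal N=O(N^3)$. A GELU network whose width and depth are a large fixed power of $N$ then reproduces $\varphi$, with an error that tends to zero in probability uniformly over sites. Its continuum limit is that of the lattice theory, namely $\phi^4_3$ [26].

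*Summary and outlook*— We have shown that the finite-width statistics of a critical network can be those of an interacting quantum field theory. All parameters are independent Gaussians, and no reweighting or training is needed. In two dimensions the limit depends on the filter and activation only through finitely many numbers, and every polynomial interaction occurs.

The results concern finite volume and unshared weights, and the field lives on the pixel lattice rather than on the space of inputs. We claim no computational advantage over Monte Carlo methods. Power counting suggests that a fixed filter also yields $\phi^4_3$, with $n\propto N$, but we have not proved this. It would also be interesting to know which multicomponent theories arise when several inputs are propagated together.

---

## Supplemental Material

Throughout, $\|\cdot\|_r$ is the $L^r$ norm of a random variable, with $2\le r<\infty$. For a function $w$ on the lattice, $\|w\|_\infty$ is its maximum modulus and $[w]$ is its Lipschitz constant. An event holds *with overwhelming probability* if it fails with probability $O(\delta^A)$ for every $A$. Constants do not depend on $N$, $n$ or $L$, and $\delta$ is always taken sufficiently small.

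### Critical activation functions

For GELU, the Gaussian orthant formula gives

$$m(K)\equiv\langle\mathsf N^2\rangle_K=\frac14+\frac1{2\pi}\arcsin\frac K{1+K},\qquad m'(K)=\frac1{2\pi(1+K)\sqrt{1+2K}}.$$

Gaussian integration by parts gives $g=Km+2K^2m'$. Hence $g''=6m'+9Km''+2K^2m'''$, which is Eq. (6). By Descartes' rule, its numerator has exactly one positive root $K_*$, and this root is simple. So $g'$ increases from $1/4$ to a nondegenerate maximum at $K_*$, and then decreases to $1/2$.

Set $C_W^*=1/g'(K_*)$ and $C_b^*=K_*-C_W^*g(K_*)$. Then $0<f_*'\le1$, with equality only at $K_*$, and $f_*'(\infty)<1$. This proves Eq. (4), with $q=3$. Also $C_b^*=\int_0^{K_*}(1-f_*')\,dK>0$, so the point is tunable.

For general odd $q\ge3$, let $h(K)=(1-K)(e^{-K}-e^{-1})^{q-1}$. We have $K=\langle z^2\rangle_K$ and, with $\omega=\sqrt{2j}$,

$$e^{-jK}=\langle\cos\omega z\rangle_K,\qquad Ke^{-jK}=\langle\omega^{-1}z\sin\omega z\rangle_K .$$

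Therefore $h=\langle\varrho\rangle_K$ for a smooth $\varrho$ of quadratic growth, with $\varrho(0)=h(0)>0$. For small $\epsilon>0$, the function $\rho_*=z^2+\epsilon\varrho$ is bounded below by a positive constant, and

$$f_*(K)-1=(K-1)\big[1-\epsilon(e^{-K}-e^{-1})^{q-1}\big].$$

This is a stable critical point of order $q$ with $K_*=1$. It is tunable with $\rho_k=\cos(\sqrt{2k}\,z)$, by the Vandermonde determinant. The network has $\sigma=\sqrt\rho$, $C_W=1$ and $C_b=0$.

### Coupling to Gaussian noise

In this section $\Lambda$ and $P$ are arbitrary, and constants do not depend on them. We assume only that $|\theta|\le\delta$ and $n^{-1/2}\le C\delta$.

Let $Q_K$ be the nondecreasing map that sends a standard Gaussian to the law of $(s_*\sqrt n)^{-1}\sum_{j\le n}[\rho(z_j)-f(K)]$, where the $z_j$ are independent centered Gaussians of variance $K$. Given independent standard Gaussians $\gamma_\ell(x)$, we realize the chain (2) as

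$$G_{\ell+1}=P\big[f(G_\ell)+s_*n^{-1/2}\xi_\ell\big],\qquad\xi_\ell(x)=Q_{G_\ell(x)}\big(\gamma_\ell(x)\big).\tag{A.1}$$

When the pairs $(\ell,x)$ are ordered lexicographically, both $\xi$ and $\xi-\gamma$ are martingale differences.

**Lemma 1.** *After the first $1/\delta$ layers,*

$$\|G_\ell(x)-K_*\|_r+\|\xi_\ell(x)-\gamma_\ell(x)\|_r\le C_r\,\delta^{1/q}.$$

*Proof.* Put $y=|K-K_*|$. By Eqs. (4) and (5) and compactness,

$$|f_*(K)-K_*|\le y-c\min(y,y^q)\le(1-c\,\delta^{1-1/q})\,y+c\,\delta .$$

The second step treats $y\ge\delta^{1/q}$ and $y\le\delta^{1/q}$ separately. Moreover $|f-f_*|\le C\delta(1+K)$, and the Marcinkiewicz–Zygmund inequality gives $\|Q_K(\gamma)\|_r\le C_r(1+K)$. Hence $y_\ell=\max_x\|G_\ell(x)-K_*\|_r$ satisfies

$$y_{\ell+1}\le\big(1-\tfrac c2\delta^{1-1/q}\big)y_\ell+C_r\delta .$$

Since $y_1\le C$, the first bound follows.

For the second we use Bobkov's theorem [27]. It states that a standardized sum of $n$ independent copies of a centered, unit-variance variable $X$ is within $C_r(\mathbb E|X|^{r+2})^{1/r}n^{-1/2}$ of a standard Gaussian in the Wasserstein distance $W_r$. On the line, the monotone coupling attains this distance. For $K$ near $K_*$, the standard deviation of $\rho(z_j)$ is $s_*+O(\delta+|K-K_*|)$. Thus

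$$\|Q_K(\gamma)-\gamma\|_r\le C_r(\delta+|K-K_*|).$$

Away from $K_*$, the same inequality follows from $\|Q_K(\gamma)\|_r\le C_r(1+K)$. Now condition on $G_\ell(x)$ and use the first bound. ∎

### Heat kernel and Wick powers

This section and the next two prove Theorem 1. Here $\tau\asymp\delta^{q-1}$, and the coefficients of $\Pi_N$ are $O(\log^qN)$. Matching the coefficient of $u^j$ in Eq. (12) gives

$$\sum_k\theta_k\,\partial_K^j\langle\rho_k\rangle_{K_*}=O(\delta^{q-j}\log^qN),\qquad j\le q-2.$$

So $|\theta|=O(\delta^2\log^qN)$, and Lemma 1 applies. By Taylor's theorem, for $|\delta u|\le K_*/2$,

$$|F(u)-u-\Pi_N(u)|\le C\delta\big(|u|^{q-1}\log^qN+|u|^{q+1}\big).\tag{A.2}$$

Write $t_k=(k+1)\tau$. We use three standard random walk estimates [28]:

$$N^2P^k(x,y)\le C(1+t_k^{-1}),\qquad[P^kw]\le Ct_k^{-1/2}\|w\|_\infty,\tag{A.3}$$

$$\|P^k(wa)-wP^ka\|_\infty\le C(k\tau)^{1/2}\,[w]\,\|a\|_\infty.\tag{A.4}$$

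We also use the local limit theorem: $N^2P^k$ converges uniformly to the kernel of $e^{t\Delta}$ when $k\tau\to t>0$.

Fix $\kappa=1/(4q)$, and measure rough fields by

$$\|a\|_-=\max_{0\le k\le1/\tau}t_k^\kappa\,\|P^ka\|_\infty .$$

The next lemma is a discrete form of the semigroup commutator argument of Ref. [29].

**Lemma 2.** *For $0\le k\le1/\tau$,*

$$\|P^k(aw)\|_\infty+t_k^{1/2}\,[P^k(aw)]\le C\,\|a\|_-\,t_k^{-\kappa}\big(\|w\|_\infty+t_k^{1/2}[w]\big).$$

*Proof.* Let $T_j=P^{k-j}(wP^ja)$. Then $T_0=P^k(aw)$ and $\|T_k\|_\infty\le t_k^{-\kappa}\|a\|_-\|w\|_\infty$. For $j<j'\le2j+1$, Eq. (A.4) gives

$$\|T_j-T_{j'}\|_\infty\le Ct_j^{1/2-\kappa}\|a\|_-[w].$$

Summing along $j=0,1,2,4,\dots,k$ bounds the first term. For the second, split $P^k=P^{\lceil k/2\rceil}P^{\lfloor k/2\rfloor}$ and apply Eq. (A.3). ∎

We now place all the networks on one probability space. Shift the layer index so that layer $L$ has index $0$, and assign time $\ell\tau$ to index $\ell$. Let $\gamma_\ell(x)$ be the normalized integral of the white noise $\eta$ over the product of $[\ell\tau,(\ell+1)\tau)$ with the grid cell of $x$. Let $Z_\ell$ and $\mathcal Z_t$ be the stationary solutions of

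$$Z_{\ell+1}=P\big[(1-\tau)Z_\ell+\sqrt{2D}\,\gamma_\ell\big],\qquad\partial_t\mathcal Z=(\Delta-1)\mathcal Z+\sqrt2\,\eta .$$

The variance of $Z_\ell(x)$ is $c_N$. For a time interval $I$, set

$$M_\ell=1+\sum_{j=1}^q\|H_j(Z_\ell)\|_-,\qquad\mathcal M(I)=\Big(\tau\sum_{\ell\tau\in I}M_\ell^{1/\kappa}\Big)^\kappa .$$

**Lemma 3.** *(a) Every moment of $\mathcal M(I)$ is bounded uniformly in $N$, by a constant that depends on $I$ only through its length.*

*(b) For smooth $\psi$ on $\mathbb T^2$ and smooth, compactly supported $\zeta$ on $\mathbb R\times\mathbb T^2$, the following limits hold in $L^2$:*

$$Z_{\lfloor t/\tau\rfloor}(\psi)\to\mathcal Z_t(\psi),\qquad\tau\sum_\ell H_j(Z_\ell)(\zeta_{\ell\tau})\to\int{:}\mathcal Z_t^j{:}(\zeta_t)\,dt .$$

*Proof.* (a) The equal-time covariance of $Z$ is

$$C_N(x)=2\tau\sum_{k\ge1}(1-\tau)^{2k-2}N^2P^{2k}(0,x).$$

By Eq. (A.3), the density $N^2P^{2k}(0,\cdot)$ has $L^r(\mathbb T^2)$ norm at most $C(1+t_k^{-1})^{1-1/r}$. So $C_N$ is bounded in every $L^r(\mathbb T^2)$.

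Let $a=H_j(Z_\ell)$ and $k\le1/\tau$. Jensen's inequality and Eq. (A.3) give

$$\mathbb E|P^ka(x)|^2=j!\sum_yP^{2k}(0,y)\,C_N(y)^j\le C_r\,t_k^{-1/r}.$$

Using them again, and then Gaussian hypercontractivity,

$$\mathbb E\|P^{2k}a\|_\infty^r\le Ct_k^{-1}\,\mathbb E|P^ka(0)|^r\le C_r\,t_k^{-3/2}.$$

Since $\|P^ka\|_\infty$ is nonincreasing in $k$, we obtain $\mathbb E\|a\|_-^r\le C_r\sum_kt_k^{\kappa r-3/2}$, where $k$ runs over $0,1,2,4,\dots$ up to $1/\tau$. This is bounded for $r>2/\kappa$, which proves (a).

(b) Extend $Z$ as a piecewise constant function. Both $Z$ and $\mathcal Z$ are Wiener integrals of nonnegative kernels $k(t,x;s,y)$ supported on $s<t$. These kernels satisfy

$$k\le Ce^{-(t-s)}\Big(1+\frac1{t-s}\Big),\qquad\int k\,dy\le Ce^{-(t-s)},$$

and the discrete kernel converges pointwise to the continuous one. The first limit follows by dominated convergence.

For the same reason, the three covariances $\mathbb E[ZZ]$, $\mathbb E[Z\mathcal Z]$ and $\mathbb E[\mathcal Z\mathcal Z]$ have a common limit at times $t\ne t'$. All three are bounded by $C(1+\log_+|t-t'|^{-1})$. The mean square error in the second limit is a combination, with coefficients $j!\,(1,-2,1)$, of the integrals of their $j$th powers against test functions. It tends to zero by dominated convergence. ∎

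### Bounds on the remainder

Fix $T\ge1$ and work in the window $-T-4\le\ell\tau\le T$. Since $L\tau\to\infty$ and $\tau/\delta\to0$, Lemma 1 holds throughout this window. Let $E$ start from zero at the beginning of the window and obey

$$E_{\ell+1}=P\big[E_\ell+\sqrt{2D}\,(\xi_\ell-\gamma_\ell)\big].$$

By Eq. (A.3), the sum of $P^k(x,y)^2$ over $y$ and over $k\le(2T+4)/\tau$ is $O(\log N)$. Burkholder's inequality and Lemma 1 then give $\|E_\ell(x)\|_r\le C_{r,T}\,\delta^{1/q}\sqrt{\log N}$. The window contains only polynomially many points. Hence the event

$$\Omega_N=\big\{|G-K_*|\le\delta^{1/(2q)},\ |E|\le\delta^{1/(2q)},\ |Z|\le\log^2N\ \text{ throughout the window}\big\}$$

holds with overwhelming probability. We work on $\Omega_N$ for the rest of this section.

The remainder $v=u-Z-E$ satisfies

$$v_{\ell+1}=P\big[v_\ell-\tau\big(F(u_\ell)-Z_\ell\big)\big].$$

We first bound it crudely. Put $B=\log^3N$. On $\Omega_N$ we have $\delta v=o(1)$, and so $\tau v^{q-1}=o(1)$. At sites where $|v|\ge B$, Eq. (A.2) gives $F(u)-Z=(\lambda+o(1))v^q$. At the other sites, the expression in brackets is at most $2B$ in modulus. Since $P$ is an average, $y_\ell=\|v_\ell\|_\infty$ obeys

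$$y_{\ell+1}\le\max\big(2B,\ y_\ell-\tfrac\lambda2\tau y_\ell^q\big).\tag{A.5}$$

As long as $y$ stays above $2B$, the quantity $y^{1-q}$ gains at least $\lambda\tau$ per step. Therefore $y_\ell\le2B$ for all $\ell\tau\ge-T-3$.

At those times, Eq. (A.2) and the bound on $E$ give

$$F(u)-Z=v+\Pi_N(Z+v)+O(\delta^{1/(3q)}).$$

Expanding $H_k(Z+v)=\sum_i\binom kiH_i(Z)v^{k-i}$, we arrive at

$$v_{\ell+1}=P\Big[v_\ell-\tau\lambda_Nv_\ell^q-\tau\sum_{j<q}A_{j,\ell}\,v_\ell^j\Big].\tag{A.6}$$

Each $A_{j,\ell}$ is a linear combination of the $H_i(Z_\ell)$ with convergent coefficients, except that $A_{0,\ell}$ also contains the uniformly vanishing error. In particular, $\|A_{j,\ell}\|_-\le CM_\ell$.

The next lemma removes the logarithms. As in Ref. [30], the idea is that the leading power dominates the noise on short time scales.

**Lemma 4.** *Let $t\in[-T,T]$ and $\mathcal M=\mathcal M([-T-3,t])$. The following hold on $\Omega_N$.*

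*(a) For $\ell\tau\in[-T-2,t]$, we have $\|v_\ell\|_\infty\le C(1+\mathcal M)^2$, with $C$ independent of $T$.*

*(b) If $\mathcal M\le M$ and $N\ge N_0(M)$, then for $\ell\tau,\ell'\tau\in[-T-1,t]$,*

$$[v_\ell]\le C_M,\qquad\|v_\ell-v_{\ell'}\|_\infty\le C_M|\ell\tau-\ell'\tau|^{1/2}.$$

*Proof.* We will choose constants $C_1,c_0,c_1,C_0$, in that order. Put $R_0=C_0(1+\mathcal M)^2$. Take any layer with time in $[-T-3,t]$ and temporarily label it $0$. Suppose that $\|v_0\|_\infty\le R$, where $R_0\le R\le4B$. Let $m=\lfloor c_0R^{1-q}/\tau\rfloor$, which is large because $R\le4\log^3N$. We claim that, up to time $t$,

$$\|v_\ell\|_\infty\le2R\ \text{ and }\ [v_\ell]\le C_1R\,t_\ell^{-1/2}\quad(\ell\le m),\qquad\|v_m\|_\infty\le(1-c_1)R.\tag{A.7}$$

Iterating Eq. (A.6) gives

$$v_\ell=P^\ell v_0-\tau\lambda_N\sum_{k<\ell}P^{\ell-k}v_k^q-Y_\ell,\qquad Y_\ell=\tau\sum_{k<\ell}\sum_{j<q}P^{\ell-k}(A_{j,k}v_k^j).\tag{A.8}$$

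Assume the first two bounds in Eq. (A.7) for all $k<\ell$. We measure the three terms of Eq. (A.8) in the norm $\|\cdot\|_\infty+t_\ell^{1/2}[\,\cdot\,]$.

The first term has supremum at most $R$. By Eq. (A.3) its Lipschitz constant is at most $(C_1-1)R\,t_\ell^{-1/2}$, for a suitable $C_1$. The second term has norm at most $Ct_\ell R^q\le Cc_0R$.

For the third, Lemma 2 and Hölder's inequality with exponent $1/\kappa$ give

$$\|Y_\ell\|_\infty+t_\ell^{1/2}[Y_\ell]\le CR^{q-1}\,t_\ell\,\tau\sum_{k<\ell}M_k\,t_{\ell-k}^{-1/2-\kappa}\,t_k^{-1/2}\le C\mathcal MR^{q-1}t_\ell^{1-2\kappa}\le C\mathcal MR^{1/2}.\tag{A.9}$$

Here we used $\kappa<1/4$, $t_\ell\le2R^{1-q}$ and $2\kappa(q-1)<1/2$. The last expression is at most $CC_0^{-1/2}R$. For small $c_0$ and large $C_0$, the second and third terms together have norm at most $R$, and the induction closes.

For the last bound in Eq. (A.7), note that $\tilde v=v+Y$ obeys $\tilde v_{\ell+1}=P[\tilde v_\ell-\tau\lambda_Nv_\ell^q]$. We may assume that $\|Y\|_\infty\le R/4$ and $\tau\lambda_N(2R)^q\le R/8$. Wherever $|\tilde v|\ge R/2$, the value of $v$ has the same sign and $|v|\ge R/4$. Hence

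$$\|\tilde v_{\ell+1}\|_\infty\le\max\big(\tfrac58R,\ \|\tilde v_\ell\|_\infty-\tau\lambda_N(R/4)^q\big).$$

After $m$ steps this gives $\|\tilde v_m\|_\infty\le(1-2c_1)R$, where $c_1>0$ depends only on $c_0$, $\lambda$ and $q$. Enlarge $C_0$ so that $\|Y_m\|_\infty\le c_1R$. The claim follows.

If $R_0\ge2B$, part (a) follows from the crude bound. Otherwise, apply Eq. (A.7) successively with $R=2B(1-c_1)^i$ until the bound drops below $R_0$. The total time is at most $c_0R_0^{1-q}/c_1$, which is below $1/2$ for large $C_0$. After that, repeated use of Eq. (A.7) with $R=R_0$ keeps $\|v\|_\infty\le2R_0$. This proves (a).

For (b), apply Eq. (A.7) with $R=2R_0$, starting $m$ steps before layer $\ell$. This bounds $[v_\ell]$. For separations of at most $m$ steps, the time increment is then bounded by Eqs. (A.8), (A.9) and (A.4), the last with $a=1$. Larger separations are covered by (a). ∎

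### The continuum limit

The solution of Eq. (10) is $\Phi=\mathcal Z+w$, where

$$\partial_tw=(\Delta-1)w-\sum_{k\le q}a_k\sum_{i\le k}\binom ki\,{:}\mathcal Z^i{:}\,w^{k-i},\qquad a_q=\lambda,\quad a_{q-1}=0.\tag{A.10}$$

Fix a small $\alpha>0$, and let $\mathcal C^s$ denote the separable Hölder–Besov spaces. We use the following known facts, which hold for every odd $q$.

1. Almost surely, the Wick powers ${:}\mathcal Z^i{:}$ are continuous in time with values in $\mathcal C^{-\alpha}$. Eq. (A.10) then has a unique global mild solution for every initial value in $\mathcal C^{1/2}$, and this solution depends continuously on the initial value [21, 31].
2. The field $\Phi$ is a Markov process on $\mathcal C^{-\alpha}$. Its transition probabilities $\mathsf P_t(X,\cdot)$ are continuous in $X$ in total variation (Sections 4 and 5 of Ref. [31]).
3. The measure $\mu_U$ is reversible for this process [32], and it is equivalent to $\mu_0$ [23].

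Ref. [31] proves mixing only for $q=3$. We obtain what we need for all $q$ by a connectedness argument, as in Ref. [33].

**Lemma 5.** *As $t\to\infty$, $\mathsf P_t(X,\cdot)\to\mu_U$ in total variation, uniformly for $X$ in compact subsets of $\mathcal C^{-\alpha}$.*

*Proof.* Like $\mu_0$, the measure $\mu_U$ has full support. Suppose that $\mathsf P_2\mathbf 1_A=\mathbf 1_A$ almost everywhere. Then $\mathsf P_2\mathbf 1_A$ is a continuous function on a connected space, with values in $\{0,1\}$ on a dense set. It is therefore constant, so $\mathsf P_2$ is ergodic.

Since $\mathsf P_2=\mathsf P_1^2$ is self-adjoint and nonnegative, the spectral theorem gives $\mathsf P_th\to\int h\,d\mu_U$ in $L^2(\mu_U)$. Thus the process started from $\mu_U$ conditioned on any ball converges to $\mu_U$ in total variation. By fact 2, for $t\ge2$ its law is within $\epsilon$ of $\mathsf P_t(X,\cdot)$ for every $X$ in the ball, provided that the ball is small enough. A compact set is covered by finitely many such balls. ∎

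Let $v^N(t)$ be the bilinear interpolation of $v_{\lfloor t/\tau\rfloor}$ to $\mathbb T^2$. Let $w^N$ solve Eq. (A.10) on $[-T,T]$ with $w^N(-T)=v^N(-T)$.

**Lemma 6.** *In probability, $\sup_{[-T,T]\times\mathbb T^2}|v^N-w^N|\to0$.*

*Proof.* Suppose that along a subsequence the supremum exceeds $\epsilon$ with probability at least $2\epsilon$. By Lemma 3(a), choose $M$ so that $\Omega_N\cap\{\mathcal M([-T-3,T])\le M\}$ has probability at least $1-\epsilon$. Thin the subsequence so that the second limit in Lemma 3(b) holds almost surely, for all $\zeta$ in a countable $C^1$-dense family.

With probability at least $\epsilon$, both of these events occur for infinitely many $N$. Fix such a realization for which fact 1 and the almost sure limits hold, and keep only those $N$. By Lemma 4 and the Arzelà–Ascoli theorem, a further subsequence of $v^N$ converges uniformly to a continuous function $w$, with bounded spatial Lipschitz constants.

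We show that $w$ solves Eq. (A.10). Let $\psi$ be smooth and compactly supported in $(-T,T)\times\mathbb T^2$, and write $\psi_\ell=\psi(\ell\tau,\cdot)$. Summation by parts in Eq. (A.6) gives

$$\tau\sum_\ell v_\ell\Big(\frac{P\psi_\ell-\psi_{\ell-1}}\tau\Big)=\tau\sum_\ell\Big(\lambda_Nv_\ell^q+\sum_{j<q}A_{j,\ell}v_\ell^j\Big)(P\psi_\ell).$$

The left side converges to $\int w\,(\partial_t+\Delta)\psi$. On the right, only the pairings of $H_i(Z_\ell)$ with $v_\ell^jP\psi_\ell$ need comment.

Given $h>0$, choose $\zeta$ in the countable family within uniform distance $h$ of $w^j\psi$, with a spatial Lipschitz constant bounded independently of $h$. Spatial averages are unchanged by $P^k$. So Lemma 2 with $t_k\asymp h$ shows that, for large $N$, replacing $v^jP\psi$ by $\zeta$ changes the pairing by $O(h^{1/2-\kappa})$. In the continuum, replacing $w^j\psi$ by $\zeta$ costs $O(h^{1/2})$, because their difference is of that size in $\mathcal C^{1/2}$. The pairings with $\zeta$ converge. Letting $h\to0$ identifies the limit as $\int{:}\mathcal Z^i{:}\,w^j\psi$.

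Thus $w$ is a distributional solution of Eq. (A.10) that is continuous in $\mathcal C^{1/2}$. Testing against Fourier modes shows that it is the mild solution. Since $v^N(-T)\to w(-T)$ in $\mathcal C^{1/2}$, fact 1 gives $w^N\to w$ uniformly. This contradicts $\sup|v^N-w^N|>\epsilon$. ∎

*Proof of Theorem 1.* Take $T>\max_it_i$. The process $\Phi^N=\mathcal Z+w^N$ solves Eq. (10) from an initial value at time $-T$ that depends only on earlier noise. Since $u=Z+E+v$, Lemmas 3(b) and 6 give

$$u_{\lfloor t_i/\tau\rfloor}(\psi_i)-\Phi^N_{t_i}(\psi_i)\to0\quad\text{in probability}.$$

Now apply Lemma 4(a) with $t=-T$, together with Lemma 3(a) and the stationarity of $\mathcal Z$. Uniformly bounded sets of continuous functions are precompact in $\mathcal C^{-\alpha}$. Hence for each $\epsilon$ there is a compact set, *independent of $T$*, that contains $\Phi^N_{-T}$ with probability at least $1-\epsilon$ for all large $N$. By Lemma 5 and the Markov property, once $T$ is large, the law of $\Phi^N$ after time $0$ is within $2\epsilon$ of the stationary law. This proves convergence in law.

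On $\Omega_N$, Lemma 4(a) gives $|u_\ell(\psi)|\le|Z_\ell(\psi)|+C(1+\mathcal M)^2$, and all moments of the right side are bounded. The complement of $\Omega_N$ contributes $o(1)$ to each moment, because $\|u_\ell(x)\|_r\le C_r/\delta$ by Lemma 1. So all moments converge. The existence of critical points was shown in the first section. ∎

For the pooled output, the variables $\frac1n\sum_jO(\phi_j(x))-o(G(x))$ are centered and independent across sites, given $G$. Their $L^r$ norms are $O(\delta)$, which becomes $O(\delta/N)$ after smearing. With overwhelming probability, $o(G)-o(K_*)=o'(K_*)\,\delta u+O(\delta^2B^2)$, and the exceptional event is negligible by Lemma 1. Dividing by $\delta$ proves the statement in the main text.

### Lattice theories on general graphs

*Proof of Theorem 2.* Put $\Gamma=\delta^{-\epsilon}$, where $\epsilon>0$ is a small absolute constant. Since $\delta\asymp n^{-1/4}$, the choice $b=8/\epsilon$ ensures that $\mathcal N\le\Gamma$ for large $n$. Below, exponents of $\Gamma$ are absolute constants.

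We have $\tau\mathcal N<1$, so $P$ is stochastic. We also have $|\theta|\le\delta$, so Lemma 1 applies. By Eq. (16),

$$u_{\ell+1}=P\big[u_\ell-\tau F(u_\ell)+\sqrt{2\tau}\,\xi_\ell\big],\qquad F(u)=au+(1-a\tau)\big(u^3+O(\delta u^4)\big),$$

where the expansion holds for $|\delta u|\le K_*/2$.

Let $T\in[\Gamma^2,2\Gamma^2]$ be a multiple of $\tau$. Label the layers so that layer $L$ sits at time $T$, and work on the window $[-1,T]$. Since $L\ge n\gg T/\tau+1/\delta$, Lemma 1 holds on the whole window. All the bounds that follow hold uniformly on the window, with overwhelming probability.

Let $Z$ now start from zero at the beginning of the window and obey $Z_{\ell+1}=P[Z_\ell+\sqrt{2\tau}\,\xi_\ell]$. Burkholder's inequality gives $\|Z_\ell(x)\|_r\le C_r\Gamma$, so $|Z|\le\Gamma^2$. Lemma 1 gives $|\delta u|\le\delta^{1/6}$. The argument for Eq. (A.5) applies to $u-Z$ with $B=\Gamma^3$. It shows that $|u|\le3\Gamma^3$ from time $0$ on.

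Rewrite the recursion as

$$u_{\ell+1}=u_\ell+\tau\big(e_\ell-\nabla S(u_\ell)\big)+\sqrt{2\tau}\,\gamma_\ell+(\mathcal E_{\ell+1}-\mathcal E_\ell),$$

where

$$e_\ell=u_\ell^3+au_\ell-PF(u_\ell),\qquad\mathcal E_\ell=\sqrt{2\tau}\sum_{0\le k<\ell}(P\xi_k-\gamma_k).$$

The expansion of $F$ gives $|e|\le\delta\,\Gamma^C$. Lemma 1 and Burkholder's inequality give $|\mathcal E|\le\delta^{1/3}\Gamma^2$.

Realize $\sqrt\tau\,\gamma_\ell$ as the increments of a Brownian motion $\mathcal B$ in $\mathbb R^\Lambda$. For $\ell\tau\le t\le(\ell+1)\tau$, set

$$\bar u_t=u_\ell-\mathcal E_\ell+(t-\ell\tau)\big(e_\ell-\nabla S(u_\ell)\big)+\sqrt2\,(\mathcal B_t-\mathcal B_{\ell\tau}).$$

This process is continuous and adapted, and it solves

$$d\bar u=\big(\bar e-\nabla S(\bar u)\big)dt+\sqrt2\,d\mathcal B,\qquad\bar e_t=e_\ell+\nabla S(\bar u_t)-\nabla S(u_\ell).$$

Within a step, the Brownian increments are at most $\sqrt\tau\,\Gamma$. Hence $|\bar e|\le\delta^{1/3}\Gamma^C$. Switch $\bar e$ off at the first time this bound fails; with overwhelming probability, that changes nothing. By Girsanov's theorem and Pinsker's inequality, the law of $\bar u_T$ is then within $\delta^{1/3}\Gamma^C$, in total variation, of that of the exact Langevin diffusion started from $u_0$.

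It remains to see that this diffusion has mixed. Since $\nabla^2S\ge-\mathcal N$, the log-Harnack inequality [34] bounds its relative entropy with respect to $\nu$, at time $1$ and given $u_0$, by

$$\frac{\mathcal N}{2(1-e^{-2\mathcal N})}\int|u_0-y|^2\,\nu(dy).$$

The identity $\int y\cdot\nabla S\,d\nu=|\Lambda|$ implies $\int|y|^2d\nu\le|\Lambda|(\mathcal N+1)$. So this entropy is at most $\Gamma^C$. By time $T$, the log-Sobolev inequality reduces it by a factor $e^{-2(T-1)/\mathcal N}\le e^{-\Gamma}$.

The law of $\bar u_T$ is therefore within $\delta^{1/3}\Gamma^C$ of $\nu$ in total variation. The field at layer $L$ differs from $\bar u_T$ by the final value of $\mathcal E$. For small $\epsilon$, both errors are $O(\delta^{1/4})=O(n^{-1/16})$. A maximal coupling of $\bar u_T$ with a sample of $\nu$ completes the proof. ∎
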